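# Sharp Complexity Bounds for Controlled Sweeping Processes with Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how efficient discrete approximations of time-delayed sweeping control problems can be made. We consider a fixed polyhedral system with an affine perturbation, box-constrained controls, a linear terminal cost, and one Lipschitz delay $\delta(\cdot)$. If the delays are bounded away from zero and $\dot\delta\le1$, the optimal value can be computed with accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. If the first condition, the second, or both are dropped, time $\exp(\varepsilon^{-\alpha+o(1)})$ suffices with $\alpha=1/4$, $1/3$, and $1/2$, respectively. A single system in $\mathbb R^{14}$ shows that none of these exponents can be lowered unless the exponential time hypothesis fails. Without the normal cone, or without the delay, the problem is solvable in polynomial time.

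## 1. Introduction

A convergence theorem for discrete approximations reduces an optimal control problem to finite-dimensional ones. Its numerical value depends on the cost of solving them. We study this cost for controlled versions of Moreau's *sweeping process* $-\dot x\in N_{C(t)}(x)$, where $N_C$ is the normal cone of convex analysis [15].

Discrete approximations of polyhedral sweeping processes with discontinuous controls were developed in [6]. See [5, 7] for recent extensions and [16] for a numerical algorithm. Mordukhovich, Nguyen, Nguyen, Ortiz-Robinson and Ríos [14] introduced controlled sweeping processes with a nonincreasing Lipschitz *time delay*. They studied strong convergence of the discrete approximations and proposed them as a basis for numerical methods.

To find the limits of this program, we consider the affine case of their Mayer problem and allow more general delays:

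$$
\begin{aligned}
&\text{minimize } \langle c,x(1)\rangle \ \text{ subject to}\\
&\dot x(t)\in -N_C(x(t))+Ax(t)+Bx(t-\delta(t))+Du(t)+b(t)\ \text{ a.e. } t\in[0,1],\\
&x=\phi\ \text{ on }[-1,0],\qquad u(t)\in U:=[-1,1]^d .
\end{aligned}
\tag{$\mathcal P$}
$$

Let $\mathcal V$ be its optimal value, and put $\tau(t):=t-\delta(t)$. Our *standing assumptions* are the following.

**(A1)** The *system* $(A,B,D,c,C)$ is fixed and rational, and $C\subset\mathbb R^n$ is a convex polyhedron.

**(A2)** An *instance* consists of continuous piecewise affine functions $b,\phi,\delta$, given by their rational breakpoints and values. The functions $b$ and $\phi$ are bounded by $1$ and $1$-Lipschitz, and $\phi(0)\in C$.

**(A3)** We have $\delta_0\le\delta\le1$ and $-\Lambda\le\dot\delta\le L$, where $\delta_0\in[0,1)$, $\Lambda\ge1$ and $L\ge0$ are fixed rational numbers.

The nonincreasing delays of [14] correspond to $\delta_0=L=0$. The task is to compute $\mathcal V$ within $\varepsilon\in(0,1/2)$. Running times count bit operations, up to a factor polynomial in the length of the input. There are four regimes:

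| | $L\le1$ | $L>1$ |
|---|---|---|
| $\delta_0>0$ | **(I)** polynomial in $1/\varepsilon$ | **(III)** $\exp(\varepsilon^{-1/3+o(1)})$ |
| $\delta_0=0$ | **(II)** $\exp(\varepsilon^{-1/4+o(1)})$ | **(IV)** $\exp(\varepsilon^{-1/2+o(1)})$ |

The upper bounds are unconditional and hold for every system in (A1). The matching lower bounds in (II)–(IV) hold for one explicit system and all deterministic algorithms. They assume the *exponential time hypothesis* (ETH), which we use through the following consequence [11]: satisfiability of 3-CNF formulas with at most $k$ variables and at most $k$ clauses cannot be decided in time $2^{o(k)}$.

Let us compare this with earlier work. Numerical methods for delayed control, including reflected stochastic systems, commonly take a discretized history as the state [9, 13]. Guinn [10] removes a fixed constant delay by enlarging the dimension, and regime (I) is an adaptation of his idea. The condition $\dot\delta\le1$ is familiar as a causality requirement [19]. NP-hardness is known for robust stability with many delays [18] and for bounded-time reachability of piecewise affine maps [2]. The idea of proving hardness in terms of $1/\varepsilon$ by placing a combinatorial problem inside Lipschitz data goes back to Papadimitriou and Tsitsiklis [17]. These results do not give lower bounds for $(\mathcal P)$, where the dimension, the horizon and the Lipschitz constants are fixed and the normal cone is the only nonlinearity.

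The paper is organized as follows. Section 2 shows that discrete approximations remain accurate when most of their memory is discarded. Section 3 derives the upper bounds from this fact. Section 4 constructs the hard system and proves the lower bounds. Section 5 contains concluding remarks.

## 2. Discrete Approximations with Compressed Memory

In this section and the next one, $K$ denotes constants that depend only on the system and on $\delta_0,\Lambda,L$. We write $\Pi_C$ for the projection onto $C$.

The first lemma is a discrete form of the known Lipschitz property of polyhedral reflection [8, 12]. We include its proof, which uses the Lyapunov function method of those works.

**Lemma 2.1.** *Let $x_0=x_0'\in C$, $x_j=\Pi_C(x_{j-1}+f_j)$ and $x'_j=\Pi_C(x'_{j-1}+f'_j)$. Then*

$$
|x_j-x_j'|\le K\max_{i\le j}|\Delta_i|,\qquad\text{where }\ \Delta_i:=\sum_{r\le i}(f_r-f_r').
$$

**Proof.** Let $a_l$ be the unit normals of the inequalities defining $C$. Let $S$ range over the subspaces spanned by subsets of these normals, including $\{0\}$. Take $\gamma>0$ with $\operatorname{dist}(a_l,S)\ge\gamma$ whenever $a_l\notin S$. Choose $0=\kappa_0<\dots<\kappa_n$ with $\gamma\sqrt{\kappa_{r+1}-\kappa_r}>1+\sqrt{\kappa_r}$, and define the convex function

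$$
F(e):=\max_S\big\{\operatorname{dist}(e,S)^2+\kappa_{\dim S}\big\}.
$$

Suppose that $S$, of dimension $r$, attains the maximum, and let $e^\perp$ be the component of $e$ orthogonal to $S$. Then $2e^\perp\in\partial F(e)$. Comparison with $\{0\}$ gives $|e-e^\perp|\le\sqrt{\kappa_r}$. If $a_l\notin S$, comparison with $S+\mathbb Ra_l$ gives $|\langle e^\perp,a_l\rangle|>1+\sqrt{\kappa_r}$. Hence, for all $l$ and either sign,

$$
\langle e,\pm a_l\rangle\ge-1\ \Longrightarrow\ \langle e^\perp,\pm a_l\rangle\ge0. \tag{2.1}
$$

We may assume $\beta:=\max_{i\le j}|\Delta_i|>0$. Put $e_i:=(x_i-x_i'-\Delta_i)/\beta$ for $i\le j$. Then $e_{i-1}-e_i\in N_C(x_i)-N_C(x'_i)$. A normal active at $x_i$ satisfies $\langle e_i,a_l\rangle\ge-1$, and one active at $x_i'$ satisfies $\langle e_i,-a_l\rangle\ge-1$. By (2.1) and convexity, $F(e_i)\le F(e_{i-1})$. Thus $|e_j|^2\le F(e_j)\le F(0)\le\kappa_n$. $\square$

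Fix $N\in\mathbb N$, and put $\nu:=1/N$, $t_j:=j\nu$ and $p(j):=\lfloor N\tau(t_{j-1})\rfloor$. By (A3),

$$
p(j)\le j-1-\delta_0N,\qquad |p(j)-p(j-1)|\le K_0:=2+\max\{\Lambda,L\}. \tag{2.2}
$$

Problem $(\mathcal P_N)$ is to minimize $\langle c,x_N\rangle$ over $u_1,\dots,u_N\in U$, where $x_j=\phi(t_j)$ for $-N\le j\le0$ and

$$
x_j=\Pi_C\big(x_{j-1}+\nu(Ax_{j-1}+Bx_{p(j)}+Du_j+b(t_j))\big),\quad j=1,\dots,N. \tag{2.3}
$$

**Lemma 2.2.** *Each measurable control $u$ generates a unique trajectory $x$ of $(\mathcal P)$. If $u_j$ is the mean of $u$ on $[t_{j-1},t_j]$, then $|x(1)-x_N|\le K\sqrt\nu$. In particular, the value of $(\mathcal P_N)$ is within $K\sqrt\nu$ of $\mathcal V$.*

**Proof.** For bounded measurable $f$, the inclusion $\dot x\in f-N_C(x)$ with $x(0)\in C$ has a unique solution, and $|\dot x|\le|f|$. Two solutions with the same initial point satisfy $|x(t)-x'(t)|\le\int_0^t|f-f'|$; see [4]. Since $\tau(t)\le t$, Picard iteration gives existence and uniqueness in $(\mathcal P)$. By Gronwall's lemma, $x$ and the affine interpolant $\bar x$ of (2.3) are bounded by $K$ and $K$-Lipschitz. Their normal terms are therefore bounded too.

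Let $\bar u$ be the step function with values $u_j$, and put $e(t):=x(t)-\bar x(t)-\int_0^tD(u-\bar u)$. On $[t_{j-1},t_j]$ we have

$$
|e(t)-(x(t)-x_j)|\le K\nu,\qquad |x(\tau(t))-x_{p(j)}|\le\max_{[0,t]}|e|+K\nu .
$$

The normal term of $\bar x$ on this interval belongs to $N_C(x_j)$. Monotonicity of $N_C$ thus gives $\langle e,\dot e\rangle\le K\max_{[0,t]}|e|^2+K\nu$. Gronwall's lemma completes the proof. $\square$

So the values converge at a polynomial rate in all four regimes. The difficulty lies in solving $(\mathcal P_N)$, which we now simplify.

**Definition 2.3.** A *compression* consists of disjoint integer intervals $P\subset\{1,\dots,N\}$, called *blocks*, and a map $p'(j)\in\{-N,\dots,j-1\}\cup\{*\}$ that agrees with $p$ outside the blocks. For a sequence $x=(x_j)_{j=-N}^N$, put

$$
x_*:=0,\qquad w_j(x):=x_{p(j)}-x_{p'(j)},\qquad \bar w_P(x):=\frac1{|P|}\sum_{j\in P}w_j(x).
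$$

The compression has *accuracy* $\theta$ if $\nu|P|\,|w_j(x)-\bar w_P(x)|\le\theta$ for all blocks $P$, all $j\in P$, and all sequences with increments of norm at most $\nu$.

Let $[\,\cdot\,]$ denote rounding to the lattice $\nu^2\mathbb Z^n$. The *compressed problem* is to minimize $\langle c,\hat x_N\rangle$ over controls $\hat u_j\in U\cap\nu\mathbb Z^d$ and vectors $m_P\in\nu^2\mathbb Z^n$ with $|m_P|\le K_1$, subject to

$$
\hat x_j=\big[\Pi_C\big(\hat x_{j-1}+\nu(A\hat x_{j-1}+B\hat y_j+D\hat u_j+b(t_j))\big)\big],\qquad \hat y_j:=\hat x_{p'(j)}+m_j, \tag{2.4}
$$

$$
|m_P-\bar w_P(\hat x)|\le K_2\theta\quad\text{for every block }P. \tag{2.5}
$$

Here $\hat x_j=\phi(t_j)$ for $j\le0$, $m_j:=m_P$ for $j\in P$, and $m_j:=0$ outside the blocks.

**Theorem 2.4.** *The constants $K_1,K_2$ can be chosen so that, for every compression of accuracy $\theta\ge\sqrt\nu$, the compressed problem is feasible and its value is within $K\theta$ of $\mathcal V$. Its optimal controls, extended as step functions, are $K\theta$-optimal in $(\mathcal P)$.*

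**Proof.** Choose $K_1$ to bound $|[\bar w_P(x)]|$ for all solutions of (2.3). By Gronwall's lemma, all solutions of (2.4) are then bounded by $K$ and have increments at most $K\nu$.

**Step 1:** *A perturbation estimate.* Let $x$ and $\hat x$ solve (2.3) and (2.4) with $|u_j-\hat u_j|\le\sqrt d\,\nu$, and put $E_j:=\max_{i\le j}|\hat x_i-x_i|$. Suppose that

$$
\hat y_j-x_{p(j)}=r_j+r_j',\qquad |r_j|\le E_{j-1},\qquad \Big|\nu\sum_{i\le j}r_i'\Big|\le\beta\quad\text{for all }j .
$$

Apply Lemma 2.1 to $x$ and the unrounded projections in (2.4), including each rounding error in the next increment. This gives $E_j\le K\nu\sum_{i<j}E_i+K(\beta+\nu)$, and hence $E_N\le K(\beta+\nu)$.

**Step 2:** *From $(\mathcal P_N)$ to the compressed problem.* Given a solution $x$ of (2.3), round its controls, put $m_P:=[\bar w_P(x)]$, and define $\hat x$ by (2.4). Take $r_j=\hat x_{p'(j)}-x_{p'(j)}$ and $r_j'=m_j-w_j(x)$. In a partial sum of $\nu r_j'$, complete blocks contribute only rounding errors, and the one incomplete block contributes at most $K\theta$. Thus $E_N\le K\theta$, with $K$ independent of $K_2$. This yields (2.5) once $K_2$ is large enough.

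**Step 3:** *The converse direction.* Given a feasible $\hat x$, let $x$ solve (2.3) with the same controls. Take $r_j=\hat x_{p(j)}-x_{p(j)}$ and $r'_j=m_j-w_j(\hat x)$. By (2.5) and Definition 2.3, the partial sums of $\nu r_j'$ are at most $(K_2+K)\theta$. Again $E_N\le K\theta$. The assertions now follow from Lemma 2.2. $\square$

## 3. Upper Complexity Bounds

The goal of this section is to choose compressions for which dynamic programming needs little memory. As in nonserial dynamic programming [3], the states need not be assigned in chronological order.

Enumerate $0,\dots,N$, starting with $0$, so that $p'(j)$ precedes $j$ whenever $p'(j)\ge0$. The *support* of a block $P$ is the set of nonnegative indices among $j-1,j,p(j),p'(j)$ with $j\in P$. The enumeration has *width* $\omega\ge1$ if at every stage there are at most $\omega$ objects of each of the following kinds:

**(a)** pairs $\{j-1,j\}$ with exactly one visited member;

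**(b)** visited indices of the form $p'(j)$ with $j$ unvisited;

**(c)** blocks whose support has both visited and unvisited members.

**Lemma 3.1.** *Given an enumeration of width $\omega$, the compressed problem can be solved in time $N^{O(\omega)}$.*

**Proof.** Assign the values $\hat x_i$ in the given order, and assign $m_P$ when the support of $P$ is first entered. Test an equation (2.4), by trying all $\hat u_j$, as soon as its states are assigned. Test (2.5) when the support of $P$ is exhausted.

It suffices to retain $\hat x_N$, the assigned states occurring in untested equations, and two vectors for each block of kind (c). These vectors are $m_P$ and the contribution of the visited positive indices to $\sum_{j\in P}w_j(\hat x)$. By (a) and (b), the untested equations involve at most $3\omega$ assigned states of nonnegative index.

Each retained vector has $N^{O(1)}$ possible values. Feasible solutions therefore correspond to paths through a layered graph with $N^{O(\omega)}$ vertices. A search of this graph finds an optimal one. $\square$

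We can now prove all four upper bounds.

**Theorem 3.2.** *Under (A1)–(A3), one can compute $\mathcal V$ within $\varepsilon$, together with an $\varepsilon$-optimal control, in time*

**(i)** *polynomial in $1/\varepsilon$ in regime (I), and in every regime if $C=\mathbb R^n$ or $B=0$;*

**(ii)** *$\exp\big(O(\varepsilon^{-\alpha}\log(1/\varepsilon))\big)$, where $\alpha=1/4,\ 1/3,\ 1/2$ in regimes (II), (III), (IV), respectively.*

**Proof.** Let $N=k^8$ with $k\ge2$. For (ii), we construct in polynomial time a compression of accuracy $Kk^{-1/\alpha}$ and an enumeration of width $O(k)$. Theorem 2.4 and Lemma 3.1 then give the claim with $k=\lceil K\varepsilon^{-\alpha}\rceil$.

**Step 1:** *Regime (IV).* Divide $\{1,\dots,N\}$ into $k$ equal blocks and put $p'\equiv*$. By (2.2), a block $P$ on which $p'=*$ has accuracy $K_0(\nu|P|)^2$, which here equals $K_0k^{-2}$. The chronological enumeration has width $k$.

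**Step 2:** *Regime (II).* We use Baker's layer deletion idea [1]. Since $L\le1$, the map $p$ is nondecreasing. Let *row* $r$ consist of the indices $j\ge1$ that first become nonpositive after $r$ applications of $p$. The rows are consecutive intervals, and $p$ maps each row after the first into the preceding one.

Divide the rows into consecutive groups of $k$, and mark the shortest row in each complete group. A marked row has at most $N/k$ elements. Split it into at most $k$ blocks of size at most $N/k^2$, and put $p'=*$ on them. The accuracy is $K_0k^{-4}$.

The first row and the marked rows start *strips* of at most $2k$ rows each. Regard $j$ as a child of $p'(j)$ when $p'(j)\ge1$. Traverse the resulting forest depth first, taking roots and children in increasing order. The strips are then visited one after another. Since $p$ is nondecreasing, induction on the rows shows that each row is visited in increasing order.

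Thus the visited set consists of $0$, the earlier strips, and an initial segment of each row of the current strip. This bounds (a) by $O(k)$. The positive indices in (b) lie on the current branch, which has length at most $2k$. The blocks in (c) lie in the first row of the current or the next strip. Hence the width is $O(k)$.

**Step 3:** *Regime (III).* Put $\bar p(j):=\max\{p(j),0\}$ and $\bar p(0):=0$. We cut $\{0,\dots,N\}$ into intervals, where a *cut at* $j\in\{1,\dots,N\}$ separates $j-1$ from $j$. Choose a residue $o$ modulo $N/k$. The cuts of level $0$ are at all $j\equiv o$. There is a cut of level $r+1$ at $j$ if some cut of level $r$ separates $\bar p(j-1)$ from $\bar p(j)$.

By (2.2), a cut of level $r$ has $j\ge r\delta_0N$, so there are no levels above $1/\delta_0$. For a uniformly random $o$, induction using (2.2) shows that a given $j$ carries a cut of level $r$ with probability at most $K_0^rk/N$. Some $o$ therefore produces only $O(k)$ cuts in total, and we find it by trying all residues.

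Call the resulting intervals *pieces*. Each has at most $N/k$ elements. By construction, $\bar p$ maps each piece into a single piece, its *parent*. The piece containing $0$ is mapped into itself, and the pieces form a tree with this root and depth at most $\lceil1/\delta_0\rceil$.

Call an index a *sample* if it starts a piece or is divisible by $N/k^2$. Each piece contains at most $k+1$ samples. For $p(j)\ge0$, let $p'(j)$ be the largest sample not exceeding $p(j)$, which lies in the same piece as $p(j)$. For $p(j)<0$, put $p'(j):=p(j)$. Take the pieces, with $0$ removed, as blocks. In Definition 2.3 we then have $|w_j|\le k^{-2}$ and $\nu|P|\le k^{-1}$, so the accuracy is $2k^{-3}$.

Visit the pieces depth first, and each piece in increasing order. There are $O(k)$ pieces, which bounds (a) and (c). The indices in (b) are samples of pieces on the current branch, so their number is $O(k)$ as well.

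**Step 4:** *The polynomial cases.* In regime (I) there are at most $\lceil1/\delta_0\rceil$ rows. With no blocks, the enumeration of Step 2 has bounded width, and we may take $\theta=\sqrt\nu$. If $B=0$, replace $\delta$ by $1$ and use regime (I). If $C=\mathbb R^n$, then $(\mathcal P_N)$ is a linear program, and Lemma 2.2 applies. $\square$

## 4. Lower Complexity Bounds

In this section we construct one system for which, under ETH, the three exponents are optimal. Its state consists of a scalar *signal* $v$, a bound $\mu$, and two *testers*, each with coordinates $(s_1,\dots,s_4,z,q)$. The cone $C\subset\mathbb R^{14}$ is defined by $|v|\le\mu$ and, for each tester,

$$
s_1,\dots,s_4\ge0,\qquad z\ge0,\qquad z\ge q .
$$

Put

$$
X(t):=\int_0^tv(r)\,dr,\qquad Y(t):=\int_0^tv(\tau(r))\,dr,\qquad (W_1,\dots,W_4):=(X,-X,Y,-Y).
$$

There are three controls: $u_0$, and one control $u$ for each tester. Each tester also has its own prescribed $C^1$ piecewise quadratic functions $M_1,\dots,M_4,R$, with $M_l(0)=0$ and $R(0)\le0$. Apart from the normal cone, the dynamics are

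$$
\dot v=u_0,\quad\dot\mu=0,\quad \dot s_l=\dot W_l-u+\dot M_l,\quad \dot z=-u,\quad \dot q=-u+\dot R. \tag{4.1}
$$

The history is constant, with $v=s_l=z=0$, $\mu=\mu_0>0$ and $q=R(0)$. The cost is

$$
J:=\mu(1)+\sum_{\rm testers}\big(s_1+s_2+s_3+s_4-4q\big)(1).
$$

This is a fixed system of the form $(\mathcal P)$, in which $\dot M_l$ and $\dot R$ are the components of $b$. Define $H:=\min_l(W_l+M_l)$ for each tester, and let

$$
J_0:=\mu_0+\sum_{\rm testers}\big(M_1+M_2+M_3+M_4-4R\big)(1).
$$

**Lemma 4.1.** *Suppose that $\mu_0+|\dot M_l|\le1$ for all $l$ and both testers.*

**(i)** *Every process has $e:=J-J_0\ge0$ and $|v|\le\mu_0+e$, and both testers satisfy*

$$
R(t)\le\max_{[0,t]}H+e\quad\text{for all }t\in[0,1]. \tag{4.2}
$$

**(ii)** *Let $v$ be $1$-Lipschitz, vanish on $[-1,0]$, and satisfy $|v|\le\mu_0$. If (4.2) holds with $e=0$ for both testers, then $v$ is the signal of a process with cost $J_0$.*

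**Proof.** For a given tester, put $G(t):=\int_0^tu$. Expanding the normal term in the active normals gives

$$
s_l=W_l+M_l-G+\lambda_l,\qquad z=-G+\lambda_5+\lambda_6,\qquad q=R-G-\lambda_6 .
$$

Here the $\lambda_i$ start at zero and are nondecreasing, and $\lambda_5$ increases only when $z=0$. The function $\mu$ is also nondecreasing. Since $\sum_lW_l=0$, we get

$$
e=\mu(1)-\mu_0+\sum_{\rm testers}(\lambda_1+\dots+\lambda_4+4\lambda_6)(1).
$$

This proves the first two claims in (i). Let $t'\le t$ be the last time with $z(t')=0$. Using $z\ge q$ and $s_l\ge0$, we obtain

$$
R(t)\le\lambda_5(t)+2\lambda_6(t)\le G(t')+2\lambda_6(1)\le H(t')+e .
$$

For (ii), take $u_0=\dot v$ and $u=\dot H$, so that $G=H$. The formulas above, with $\mu\equiv\mu_0$, $\lambda_5(t)=\max_{[0,t]}H$ and all other $\lambda_i$ zero, define a trajectory with $e=0$. $\square$

Next we describe how a delay can present a formula to the testers. Clauses have at most three literals, on distinct variables.

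**Definition 4.2.** Let $0<a\le h\le1$. An *$(a,h)$-layout* of a formula consists of a Lipschitz delay and nonoverlapping intervals of length $a$ in $[0,1]$. These intervals are called *cells* and are labeled by variables. The following conditions are required.

**(L1)** For each cell $I$, the function $\tau$ maps every component of $\tau^{-1}(\operatorname{int}I)$ affinely onto $\operatorname{int}I$. If such a component has length $h$ and $\tau$ increases on it, its closure is called a *reading* of $I$. A reading of $I$ that is itself a cell is called a *copy* of $I$.

**(L2)** A copy has the label of the cell it reads. Any two cells with the same label are connected through the copy relation.

**(L3)** For every literal of every clause, a reading of a cell labeled by its variable is selected. For some numbering of the clauses, the readings selected for clause $j$ precede those for clause $j+1$.

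**Lemma 4.3.** *Given an $(a,h)$-layout with rational data, put $\rho:=10^{-8}ah$. One can construct $b$ and $\phi$ as in (A2), in time polynomial in $1/h$ and the size of the layout, such that $\mathcal V=J_0$ if the formula is satisfiable and $\mathcal V\ge J_0+\rho/10$ otherwise.*

**Proof.** Put $\sigma:=h/1000$ and $\mu_0:=8\rho/h$.

**Step 1:** *Choice of tests.* A *test* is a set $\Gamma$ of *probes* $(l,t)$ together with a threshold $\vartheta\in\{0,\rho\}$. It is *passed* if $W_l(t)\ge\vartheta$ for some probe in $\Gamma$.

For each reading $[t,t+h]$, with midpoint $t'$, the first tester receives the tests $\{(l,t+2l\sigma)\}$ for $l=3,4$, with threshold $0$. If the reading is a copy, it also receives these tests for $l=1,2$, and the two tests

$$
\{(1,t'),(4,t'+2\sigma)\},\qquad\{(2,t'+4\sigma),(3,t'+6\sigma)\} \tag{4.3}
$$

with threshold $\rho$.

The second tester receives one test with threshold $\rho$ for each clause. Its probes are at the midpoints of the selected readings, with $l=3$ for a positive literal and $l=4$ for a negative one.

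For either tester, the probe times are at least $2\sigma$ apart and lie in $[2\sigma,1-2\sigma]$. Its tests $(\Gamma_j,\vartheta_j)$ can be numbered so that all probes of $\Gamma_j$ precede those of $\Gamma_{j+1}$. Let $T_j$ be the last probe time of $\Gamma_j$.

**Step 2:** *Construction of the forcing.* Let $\psi$ be the $C^1$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi''=4$ on $(0,\frac12)$ and $\psi''=-4$ on $(\frac12,1)$. Put $\chi(r):=\psi(r+1)-\psi(r)$, and define

$$
R(t):=-\rho+2\rho\sum_j\psi\Big(\frac{t-T_j}\sigma\Big),
$$

$$
M_l(t):=\rho+R(t-\sigma)+\sum_j\ \sum_{(i,r)\in\Gamma_j}\gamma_{lij}\,\chi\Big(\frac{t-r}\sigma\Big),
$$

where $\gamma_{lij}:=\rho-\vartheta_j$ if $i=l$, and $\gamma_{lij}:=2\rho$ otherwise. Then $M_l(0)=0$ and $R(0)=-\rho$. The first derivatives vanish at $0$, and the second derivatives are bounded by $16\rho/\sigma^2\le0.16$. Hence (A2) and the hypothesis of Lemma 4.1 hold.

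**Step 3:** *Satisfiable formulas.* Take a satisfying assignment, and let $\beta_I=\pm1$ be the truth value of the label of $I$. The function $\Psi(r):=\psi(4r-1)-\psi(4r-3)$ vanishes on $[0,\frac14]$ and at $1$, and equals $1$ on $[\frac12,\frac34]$. On each cell $I=[t,t+a]$ put

$$
v(t+ra):=\beta_I\,\frac\rho h\,\Psi'(r),\qquad0\le r\le1,
$$

and put $v:=0$ elsewhere. Then $|v|\le\mu_0$ and $|\dot v|\le64\rho/(ah)\le1$.

The integral of $v$ over each cell is zero. By (L1), so is the integral of $v\circ\tau$ over each component described there. Consequently, on a reading $[t,t+h]$ of $I$,

$$
Y(t+rh)=\beta_I\rho\,\Psi(r).
$$

Also $|X|\le\rho$ everywhere, and $X=Y$ on copies. Thus every test $\Gamma_j$ is passed, at a time $t$ when all $|W_l(t)|\le\rho$.

At this time $\rho+R(t-\sigma)=(2j-2)\rho$, so $H(t)\ge(2j-1)\rho$. On the other hand, $R=-\rho$ up to $T_1$, and $R\le(2j-1)\rho$ up to $T_{j+1}$, or up to $1$ if $\Gamma_j$ is the last test. Hence (4.2) holds with $e=0$, and $\mathcal V=J_0$.

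**Step 4:** *Recovering an assignment.* Suppose that some process has $e\le\rho/10$. Applying (4.2) at $T_j+\sigma$ gives a time $r\le T_j+\sigma$ with

$$
H(r)\ge(2j-1.1)\rho .
$$

Since $\min_lW_l\le0$, we have $H\le\max_lM_l$. On $[0,T_j+\sigma]$, this maximum is at most $(2j-2)\rho$ outside the $\sigma$-neighborhoods of the probes of $\Gamma_j$. So $r$ is within $\sigma$ of some probe $(l,t)\in\Gamma_j$. There $M_l(r)\le(2j-1)\rho-\vartheta_j$, and therefore $W_l(r)\ge\vartheta_j-\rho/10$.

By Lemma 4.1, the functions $W_l$ are $9\rho/h$-Lipschitz, so a shift of at most $9\sigma$ changes them by less than $\rho/10$. Every test is thus passed up to an error $\rho/5$ when its probes are moved to the left endpoints of their readings (threshold $0$) or to the midpoints (threshold $\rho$).

Let $\beta_I$ be the sign of the integral of $v$ over the first half of $I$, with $\beta_I=1$ if this integral vanishes. For a reading $[t,t+h]$ of $I$, the difference $Y(t+h/2)-Y(t)$ is $h/a$ times this integral. The tests with threshold $0$ give $|Y(t)|\le\rho/5$. Hence $\pm Y(t+h/2)\ge4\rho/5$ implies $\beta_I=\pm1$. On a copy $E$, the same argument applies to $X$ and $\beta_E$.

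The tests (4.3) now force $\beta_E=\beta_I$ for each copy $E$ of $I$. By (L2), the signs define a truth assignment. The second tester shows that it satisfies every clause. $\square$

The gap is proportional to $ah$. It remains to make this product as large as each regime permits.

**Theorem 4.4.** *Consider the system (4.1), and fix any parameters in (A3) belonging to regime (II), (III) or (IV). Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\mathcal V$ within $\varepsilon$ in time polynomial in $1/\varepsilon$. Under ETH, no algorithm does so in time*

**(i)** *$\exp(o(\varepsilon^{-1/4}))$ in regime (II), even for positive constant delays;*

**(ii)** *$\exp(o(\varepsilon^{-1/3}))$ in regime (III), even for nondecreasing delays;*

**(iii)** *$\exp\big(o(\varepsilon^{-1/2}/\log(1/\varepsilon))\big)$ in regime (IV).*

**Proof.** Take a formula with at most $k$ variables and at most $k$ clauses, where $k\ge2$. We construct in polynomial time layouts with $ah$ at least a constant multiple of $k^{-4}$, $k^{-3}$ and $(k\log k)^{-2}$, respectively. By Lemma 4.3, computing $\mathcal V$ within a sufficiently small multiple of these quantities decides satisfiability. All the assertions follow from this. If $L>1$, fix a rational $\eta\in(0,1]$ with $1+\eta\le L$.

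**Step 1:** *A constant delay.* Put $\delta\equiv1/(k+1)$ and $a=h=1/(k(k+1))$. Divide $[0,1]$ into rows $0,\dots,k$, each consisting of $k$ intervals of length $h$. The intervals in rows $0,\dots,k-1$ are the cells. The $i$th cell of each row is labeled by the $i$th variable, with dummy variables added if necessary.

Each interval in row $j\ge1$ is a reading of the corresponding cell in row $j-1$. Select the readings for clause $j$ in row $j$. Then (L1)–(L3) hold, and $ah$ has order $k^{-4}$.

**Step 2:** *A delay bounded away from zero.* Here we store the variables in short cells and read them slowly. Put

$$
\delta_1:=\frac{1+\delta_0}2,\qquad h:=\frac{1-\delta_1}{6k},\qquad a:=\frac{\eta h}k .
$$

Place one cell for each variable in $[0,ka]$, and let $\tau(t)=t-\delta_1$ on $[0,\delta_1]$. Then process the literals clause by clause, spending time $2h$ on each. During the first half, $\tau$ moves affinely to the left endpoint of the required cell. During the second half, it crosses that cell affinely, which gives the selected reading. After the last literal, keep $\tau$ constant.

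On $[\delta_1,1]$ we have $|\dot\tau|\le ka/h=\eta$. Hence $0\le\dot\delta\le L$ and $\delta_0\le\delta_1-ka\le\delta\le1$. This is a layout without copies, and $ah$ has order $k^{-3}$.

**Step 3:** *A short and rapidly varying delay.* We distribute the variables to the clauses as in radix sorting on a tape. Work with cells of length $1$, and rescale time at the end.

Time is divided into consecutive *periods*. During each period after the first, $\tau$ stays in the preceding period, starting at its left endpoint and finishing at its right endpoint. The first period is $[0,k]$. It contains one cell for each variable that occurs in the formula, and there $\tau(t)=t-k$. Given a period of length $\ell$, we use two ways to construct the next one.

* *Splitting.* Let $\tau$ cross the period at speed $1$, return at speed $\eta$, and cross it again at speed $1$. Any of the readings made during the two forward crossings may be declared cells, and thus copies. The new period has length $(2+1/\eta)\ell$.
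* *Shortening.* Let $\tau$ cross the cells at speed $1$ and the gaps between them at speed $2$, and copy every cell. If there are at most $3k$ cells, the new length is at most $(\ell+3k)/2$.

We maintain the following property after $r$ rounds. The current period has length at most $6k$. For each residue class of clause numbers modulo $2^r$, it contains a list of cells, one for each variable occurring in that class. These lists follow one another in some order, and there are no other cells. In particular, the period has at most $3k$ cells.

The first period has this property for $r=0$. To perform a round, divide each class into its two subclasses modulo $2^{r+1}$ and apply one splitting. On the first crossing, copy from each list the cells needed by its first subclass. On the second crossing, copy those needed by its second subclass. A number of shortenings depending only on $\eta$ then restores the length bound.

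After $\lceil\log_2k\rceil$ rounds, each nonempty class is a single clause. A final crossing at speed $1$ provides the readings in (L3). The slope of $\tau$ never changes while $\tau$ is inside a cell, which gives (L1). Every cell descends by copying from the initial cell with its label, which gives (L2).

The total duration is $T=O(k\log k)$, and all breakpoints are rational numbers of polynomial length. Rescaling to $[0,1]$ gives $a=h=1/T$, $0<\delta\le1$ and $\dot\delta\in\{-1,0,1+\eta\}$. Thus (A3) holds, and the proof is complete. $\square$

**Remark 4.5.** The instances of Step 1 satisfy all the standing assumptions (H1)–(H5) of [14]. Their constant delay depends on the formula, but one fixed nonincreasing delay also suffices. For $r\ge1$, let $Q_r:=[1-\frac1{2r-1},\,1-\frac1{2r}]$. Put $\delta_*:=|Q_r|/(2^r+1)$ on $Q_r$, interpolate affinely, and set $\delta_*(1):=0$. This function is nonincreasing and $1$-Lipschitz.

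Place the layout of Step 1, with $k=2^r$, inside $Q_r$. Since $\tau$ is strictly increasing, each cell is crossed only once, and this happens during $Q_r$. The proof of Lemma 4.3 therefore applies unchanged, with $ah$ of order $(k\log k)^{-4}$. Under ETH, time $\exp\big(o(\varepsilon^{-1/4}/\log(1/\varepsilon))\big)$ is thus impossible even when both the system and the delay $\delta_*$ are fixed.

## 5. Conclusions

For affine polyhedral sweeping problems, the values of the discrete approximations converge at a polynomial rate for every Lipschitz delay. The cost of computing them, however, depends sharply on the delay. Unless $\mathrm P=\mathrm{NP}$, the assumptions of [14] admit no method for the optimal value that is polynomial in $1/\varepsilon$. In the affine case, a positive lower bound on the delay restores polynomial time. Monotonicity can then be relaxed to $\dot\delta\le1$, but, unless $\mathrm P=\mathrm{NP}$, not to $\dot\delta\le L$ for any $L>1$. Under ETH, the exponents in the three hard regimes are exactly $1/4$, $1/3$ and $1/2$.

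These are worst-case results about global optimal values, and they do not concern the computation of stationary points. The upper and lower bounds differ by logarithmic factors in the exponent. We have not tried to minimize the dimension of the hard system.
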